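# Which Weights Make ε-Greedy SGD Converge in a Misspecified Linear Model?

Claude

*Autonomous unpublished manuscript*

## 1 Set-up

Take a linear working model for the Q-function,

$$\mu(a,x;\beta)=x^\top\beta^a,\qquad \beta=(\beta^1,\dots,\beta^K)\in\mathbb R^{Kp},\quad K\ge2, \tag{1.1}$$

with loss $\ell(\beta;O)=\frac12(Y-X^\top\beta^A)^2$ for $O=(X,A,Y)$. The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. The true Q-function $f_a(x)=\mathbb E[Y(a)\mid X=x]$ need not be linear. Let $d_\beta(x)=\arg\max_a x^\top\beta^a$, with ties going to the smallest index. The ε-greedy policy plays $d_\beta(x)$ with probability $\pi_+=1-\varepsilon+\varepsilon/K$ and each other arm with probability $\pi_-=\varepsilon/K$.

> **Algorithm 1: Online decision-making with weighted SGD**
>
> **Input:** $\hat\beta_0=\bar\beta_0=\tilde\beta_0$, steps $\alpha_t$, rate $\varepsilon$, weight functions $w_1,\dots,w_K$
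>
> **for** $t=1,2,\dots$ **do**
>
> 1. Given $X_t$, draw $A_t$ from the ε-greedy policy of $\tilde\beta_{t-1}$. Let $\pi_t$ be its propensity.
> 2. Receive $Y_t=Y_t(A_t)$ and set $W_t=w_{A_t}(X_t,\pi_t)$.
> 3. Set $\hat\beta_t=\hat\beta_{t-1}-\alpha_tW_t\nabla\ell(\hat\beta_{t-1};O_t)$ and $\bar\beta_t=t^{-1}\sum_{s=1}^t\hat\beta_s$.
> 4. Set $\tilde\beta_t=\bar\beta_t$ (*averaged version*) or $\tilde\beta_t=\hat\beta_t$ (*last-iterate version*).
>
> **end**

The averaged version with inverse probability weights (IPW), $w\propto1/\pi$, comes from H. Chen's note *ODM with SGD* (2019). Chen, Lu and Song (arXiv:2010.07341) proved asymptotic normality, with a variance of order $1/\varepsilon$. Chang, Chen, Lai, Li, Liu and Zhang (arXiv:2212.14883) removed this inflation by using other weights, such as $1$ and $\pi^{-1/2}$, in the last-iterate version. Their analysis assumes a correct model.

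When the model is wrong, the policy changes the regression target, which in turn changes the policy. Guo and Xu (arXiv:2509.06287, 2606.22639) base inference on convergence of the policy. They prove convergence for several classes, including IPW-based policies and Boltzmann policies of high temperature, and they show failures numerically. Oscillation or cycling in particular problems is reported by Krishnamurthy, Hadad and Athey (arXiv:2102.13240), by Gopalan and Thoppe (arXiv:2205.13617), by Esponda, Pouzo and Yamamoto (arXiv:1904.08551), and in arXiv:2612.17088.

We give a necessary and sufficient condition on the weights and the covariate law, under the following assumptions.

**A1.** *$p\ge3$, and either $X=Z$ or $X=(1,Z^\top)^\top$. The density $q$ of $Z$ is positive and continuous on a connected open set, vanishes outside it, and satisfies $\sup_z(1+|z|)^nq(z)<\infty$ for every $n$.*

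Write $\mathcal X$ for the corresponding set of nonzero values of $X$.

**A2.** *Each $Y(a)$ has all moments, $f_a$ has polynomial growth, and $\operatorname{Var}(Y(a)\mid X)$ is bounded away from zero.*

**A3.** *$\varepsilon\in(0,1)$ is fixed, and $\alpha_t=\alpha t^{-\gamma}$ with $\alpha>0$ and $\gamma\in(1/2,1)$.*

**A4.** *The functions $k_a^\pm(x)=\pi_\pm w_a(x,\pi_\pm)$ are continuous and lie between positive constants. For each $a$, the difference $k_a^+-k_a^-$ vanishes either on all of $\mathcal X$ or on no nonempty relatively open subset of it.*

In the first case we call arm $a$ *corrected*: its weight is a function of $x$ divided by the propensity.

Let $\operatorname{sep}(\beta)=\min_{a\ne a'}|\beta^a-\beta^{a'}|$, and call $\beta$ *separated* if this is positive. Fix the covariate law, $\varepsilon$ and the weights. A version of Algorithm 1 is **stable** if the following holds for every reward law satisfying A2, almost every $\tau\in\mathbb R^{Kp}$ and every initial value:

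> With rewards $Y(a)+X^\top\tau^a$, the sequence $\tilde\beta_t$ converges almost surely on the event $\{\liminf_t\operatorname{sep}(\tilde\beta_t)>0\}$.

The shift $\tau$ removes degenerate equilibria. The event excludes fitted arms that merge, where the greedy rule is discontinuous.

For $K=2$, define

$$\begin{aligned}
N_1(\theta)^2&=\mathbb E\big[k_1^+(X)(\theta^\top X)_+^2+k_1^-(X)(\theta^\top X)_-^2\big],\\
N_2(\theta)^2&=\mathbb E\big[k_2^-(X)(\theta^\top X)_+^2+k_2^+(X)(\theta^\top X)_-^2\big].
\end{aligned}\tag{1.2}$$

These are the support functions of two convex bodies $\mathcal B_1,\mathcal B_2$. They are weighted forms of the asymmetric $L_2$ moment bodies of Ludwig (2005) and Haberl and Schuster (2009). The bodies are *homothetic* if $N_2-\lambda N_1$ is linear for some $\lambda>0$.

**Theorem 1.** *Assume A1, A3 and A4. The averaged version is stable if and only if*

*(i) at most one arm is uncorrected, or*

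*(ii) $K=2$ and $\mathcal B_1,\mathcal B_2$ are homothetic.*

*The same statement holds for the last-iterate version with "homothetic" replaced by "equal".*

When the criterion fails, a bounded model error on an arbitrarily small part of the population can prevent convergence.

**Theorem 2.** *Assume A1, A3 and A4, and let the criterion fail for the version considered. There are $\beta_0$ and $C$ such that, for every small $\delta>0$, there are continuous functions $m_a$ with*

$$|m_a|\le C,\qquad P(m_a(X)\ne0)\le C\delta,$$

*and the following property. For almost every $\beta^\circ$ in a neighbourhood of $\beta_0$, take any reward law satisfying A2 with $f_a(x)=x^\top\beta^{\circ a}+m_a(x)$, and any initial value. Then, with probability one, $\liminf\operatorname{sep}(\tilde\beta_t)>0$ and neither $\tilde\beta_t$ nor its greedy rule converges.*

*In the averaged version there are also constants $c>0$ and $\Lambda>1$, depending on the environment, such that almost surely*

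$$\max_{t\le s\le\Lambda t}P_X\big(d_{\bar\beta_s}(X)\ne d_{\bar\beta_t}(X)\big)\ge c\quad\text{for all large }t. \tag{1.3}$$

The oscillation constructed here has amplitude $O(\delta)$. The next result shows that, in the usual designs, the factor $1/\varepsilon$ is the price of stability.

**Corollary 1.** *Assume A1, A3 and A4. Suppose that the weights do not depend on $x$, and that $X$ contains an intercept or $K\ge3$.*

*(a) If all arms use the same weight function, then each version is stable if and only if that function is a multiple of $1/\pi$ on $\{\pi_-,\pi_+\}$.*

*(b) Run the averaged version in a fixed, correctly specified environment satisfying A2, with constant noise variance, in which every arm is uniquely optimal with positive probability. For every stable choice of weights, the asymptotic covariance of some arm is at least $(c/\varepsilon)I$, where $c>0$ depends on neither $\varepsilon$ nor the weights. For $w\equiv1$, the asymptotic covariance stays bounded as $\varepsilon\to0$.*

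The main idea is identity (3.2). With two arms, each arm moves the decision boundary along a gradient, but in its own metric. Proportional metrics give a common potential, and different metrics allow rotation. Lemma 5 shows that pointwise proportionality forces homothety.

## 2 Mean field

Below, $c$ and $C$ are positive constants that may change from line to line. Put $k_a(x;\beta)=k_a^+(x)$ if $d_\beta(x)=a$, and $k_a(x;\beta)=k_a^-(x)$ otherwise. Define

$$H_a(\beta)=\mathbb E[k_a(X;\beta)XX^\top],\qquad b_a(\beta)=\mathbb E[k_a(X;\beta)Xf_a(X)],\qquad T_a=H_a^{-1}b_a.$$

Let $H$ be the block diagonal matrix of the $H_a$, and let $b,T$ be the stacked vectors. Then $cI\preceq H\preceq CI$, and $T$ is bounded. Adding $X^\top\tau^a$ to the rewards replaces $T$ by $T+\tau$. A fixed point of $T$ is a performatively stable point in the sense of Perdomo, Zrnic, Mendler-Dünner and Hardt (2020).

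By A1, each measure $\mathbb E[(1+|X|)^n;\,X/|X|\in\cdot\,]$ has a bounded density on the sphere. To see this, use polar coordinates, or central projection if there is an intercept. If $d_\beta(x)=a\ne a'=d_{\beta'}(x)$, then $0\le x^\top(\beta^a-\beta^{a'})\le2|x||\beta-\beta'|$. Hence

$$\mathbb E\big[(1+|X|)^n;\ d_\beta(X)\ne d_{\beta'}(X)\big]\le C_n|\beta-\beta'|/\operatorname{sep}(\beta). \tag{2.1}$$

So $H$, $b$ and $T$ are locally Lipschitz at separated points.

Set $(h_t,P(\beta))=(1/t,I)$ in the averaged version and $(h_t,P(\beta))=(\alpha_t,H(\beta))$ in the last-iterate version. We use Chung's elementary lemma for either step sequence: if $s_t\le(1-ch_t)s_{t-1}+h_tg_t$ for large $t$, with $g_t\ge0$, then $\limsup s_t\le\limsup g_t/c$. If also $g_t=O(t^{-\nu})$, then $s_t\le Ct^{-\nu}$, provided $c>\nu$ when $h_t=1/t$.

**Lemma 1.** *The following hold almost surely.*

*(a) For every $\beta^\circ$, both $\limsup|\hat\beta_t-\beta^\circ|$ and $\limsup|\bar\beta_t-\beta^\circ|$ are at most $C\limsup|T(\tilde\beta_t)-\beta^\circ|$. Here $C$ depends only on the bounds for $H$.*

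*(b) There is a sequence $\beta'_t$ with $\beta'_t-\tilde\beta_t\to0$ and*

$$\beta'_t=\beta'_{t-1}+h_t\big\{P(\beta'_{t-1})\big(T(\beta'_{t-1})-\beta'_{t-1}\big)+o_t\big\}.$$

*The errors $o_t$ are bounded. They tend to zero along any times at which $\operatorname{sep}(\tilde\beta_{t-1})$ is bounded away from zero.*

*Proof.* Let $\mathcal F_t$ be the history, and write $H_t=H(\tilde\beta_{t-1})$ and $b_t=b(\tilde\beta_{t-1})$. Then

$$\hat\beta_t=\hat\beta_{t-1}+\alpha_t(b_t-H_t\hat\beta_{t-1}+\xi_t), \tag{2.2}$$

where $\xi_t$ is a martingale difference with $\mathbb E(|\xi_t|^n\mid\mathcal F_{t-1})\le C_n(1+|\hat\beta_{t-1}|^n)$. For even $n$ and large $t$, Taylor expansion gives $\mathbb E|\hat\beta_t|^n\le(1-c\alpha_t)\mathbb E|\hat\beta_{t-1}|^n+C\alpha_t$. Thus all moments of $\xi_t$ are bounded.

Let $\zeta_t=(1-\alpha_t)\zeta_{t-1}+\alpha_t\xi_t$ with $\zeta_0=0$. Burkholder's inequality gives $\|\zeta_t\|_{L^n}\le C_n\sqrt{\alpha_t}$. By Borel–Cantelli, $\zeta_t=O(t^{-\nu})$ almost surely for each $\nu<\gamma/2$. The difference $\check\beta_t=\hat\beta_t-\zeta_t$ satisfies

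$$\check\beta_t=\check\beta_{t-1}+\alpha_t\{b_t-H_t\check\beta_{t-1}+(I-H_t)\zeta_{t-1}\}. \tag{2.3}$$

Consequently, for large $t$ and all $\beta^\circ$,

$$|\check\beta_t-\beta^\circ|\le(1-c\alpha_t)|\check\beta_{t-1}-\beta^\circ|+C\alpha_t\big(|T(\tilde\beta_{t-1})-\beta^\circ|+|\zeta_{t-1}|\big). \tag{2.4}$$

This proves (a), and in particular the iterates are bounded. For the last-iterate version, (b) follows from (2.1) and (2.3) with $\beta'=\check\beta$.

For the averaged version take $\beta'=\bar\beta$, so that $o_t=\hat\beta_t-T(\bar\beta_{t-1})$. Fix $\gamma'\in(\gamma,1)$. On the window $[t-t^{\gamma'},t]$, the average moves by $o(1)$ while $\sum\alpha_s\to\infty$. Iterate (2.4) over this window with $\beta^\circ=T(\bar\beta_{t-1})$ and use (2.1). ∎

By (a), if $T(\tilde\beta_t)$ converges, then $\hat\beta_t$ and $\bar\beta_t$ converge to the same limit. Hence every separated limit of $\tilde\beta_t$ is a fixed point of $T$.

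## 3 Stable weights

We use a standard Lyapunov argument; compare Benaïm (1999).

**Lemma 2.** *Let $x_t=x_{t-1}+h_t(g(x_{t-1})+o_t)$ stay in a compact set $\mathcal K$, with increments $O(h_t)$. Let $\Psi$ be continuous on $\mathcal K$, and let $\mathcal S\subset\mathcal K$ be closed with $\Psi(\mathcal S)$ finite. Suppose that near each point of $\mathcal K\setminus\mathcal S$ the function $\Psi$ is $C^1$, $g$ is continuous and $\nabla\Psi^\top g>0$. Suppose also that $o_t\to0$ along times at which $x_{t-1}$ tends to such a point. Then all limit points of $x_t$ lie in $\mathcal S$.*

*Proof.* Fix a level outside $\Psi(\mathcal S)$. At late times, $\Psi(x_t)$ increases whenever it is near that level. Its increments tend to zero, so it crosses the level downwards only finitely often. Hence $\Psi(x_t)$ converges. If a limit point lay outside $\mathcal S$, each late visit close to it would be followed by a fixed increase in $\Psi$, because $\sum h_t=\infty$. This is a contradiction. ∎

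By the area formula, a locally Lipschitz map between manifolds of equal dimension has, for almost every value, finitely many preimages in each compact set. Apply this to $\beta\mapsto\beta-T(\beta)$. For almost every shift $\tau$, each compact set of separated points then contains finitely many fixed points.

When $K=2$, the map $T$ depends only on the direction $u$ of $\theta=\beta^1-\beta^2$. Apply the area formula also to $(u,\lambda)\mapsto\lambda u-(T_1-T_2)(u)$. For almost every shift, only finitely many unit vectors $u$ satisfy $(T_1-T_2)(u)\in\mathbb Ru$. Fix such a shift and absorb it into $f$.

**At most one uncorrected arm.** Suppose that arms $2,\dots,K$ are corrected. Their $H_a$ and $b_a$ are constant, so by (2.3) their estimates converge to the constants $T_a$. Freeze these blocks at their limits, let $M(x)=\max_{a\ge2}x^\top T_a$, and put

$$\Psi(\beta^1)=-\tfrac12\,\mathbb E\Big[k_1(X;\beta)\big\{(f_1(X)-X^\top\beta^1)^2-(f_1(X)-M(X))^2\big\}\Big].$$

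The expression in braces vanishes where $k_1$ jumps. Therefore $\nabla\Psi=b_1-H_1\beta^1=H_1(T_1-\beta^1)$ at separated points. In both versions, the drift of the first block is a positive definite matrix times $\nabla\Psi$. On the event $\{\liminf\operatorname{sep}>0\}$, Lemma 2 confines the limit points to a finite set. The increments tend to zero, so $\tilde\beta_t$ converges.

**Two arms.** Regard $H_a,b_a,T_a$ as functions of $\theta\ne0$, and let $F_a(\theta)=\theta^\top b_a(\theta)$. Hyperplanes have probability zero, so differentiation under the expectation gives

$$\nabla F_a=b_a,\qquad\nabla(N_a^2/2)=H_a\theta,\qquad\nabla^2(N_a^2/2)=H_a .$$

It follows that

$$D_a:=\nabla^2N_a=\frac1{N_a}\Big(H_a-\frac{H_a\theta\theta^\top H_a}{\theta^\top H_a\theta}\Big). \tag{3.1}$$

This matrix is positive semidefinite with kernel $\mathbb R\theta$. Since $b_a=H_aT_a$, we obtain

$$\nabla\Big(\frac{F_a}{N_a}\Big)=\frac{H_aT_a}{N_a}-\frac{(\theta^\top H_aT_a)H_a\theta}{N_a^3}=D_aT_a. \tag{3.2}$$

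Suppose that the bodies are homothetic, so that $D_2=\lambda D_1$. In the averaged version the drift of $\theta$ is $g=T_1-T_2-\theta$. Take $\Psi=F_1/N_1-F_2/(\lambda N_2)$, which depends only on the direction of $\theta$. By (3.2),

$$\nabla\Psi^\top g=(T_1-T_2)^\top D_1(T_1-T_2).$$

This is positive outside finitely many rays. On the event $\{\liminf\operatorname{sep}>0\}$, Lemma 2 shows that the direction of $\theta_t=\tilde\beta_t^1-\tilde\beta_t^2$ converges. Hence $T(\tilde\beta_t)$ converges, and so does $\tilde\beta_t$.

Suppose that the bodies are equal, so that $H_1=H_2$. Take

$$\Psi=F_1-F_2-N_1^2/2,\qquad\nabla\Psi=H_1(T_1-T_2-\theta). \tag{3.3}$$

The drift of $\theta$ is $\nabla\Psi$ in the last-iterate version and $H_1^{-1}\nabla\Psi$ in the averaged version. This $\Psi$ is continuous at the origin, so we may include the origin in the finite set $\mathcal S$. Thus $\theta_t$ converges almost surely, with no separation proviso. If its limit is nonzero, $\tilde\beta_t$ converges.

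This proves the sufficiency part of Theorem 1.

## 4 Behaviour near a fixed point

Let $\beta^*$ be a separated fixed point at which $T$ is differentiable. In this section write

$$H=H(\beta^*),\qquad J=DT(\beta^*),\qquad G=P(\beta^*)(J-I),\qquad E=\{\tilde\beta_t\to\beta^*\}.$$

**Lemma 3.** *There are an adapted sequence $z_t$ and martingale differences $\tilde\xi_t$, with conditional covariance at least $cI$ and conditional fourth moment at most $C$, such that almost surely on $E$ we have $z_t\to0$,*

$$z_t=z_{t-1}+h_t(Gz_{t-1}+\tilde\xi_t+\rho_t),\qquad\rho_t=o\big(|z_{t-1}|+\sqrt{h_t}\big), \tag{4.1}$$

*and $\tilde\beta_t-\beta^*=z_t+o(|z_t|+\sqrt{h_t})$.*

*Proof.* Conditioning on $(X_t,A_t)$ and using A2 shows that $\xi_t$ has conditional covariance at least $cI$. To bound its fourth moment, evaluate the gradient noise at the projection of $\hat\beta_{t-1}$ onto the unit ball around $\beta^*$. On $E$ this changes only finitely many terms, by Lemma 1(a).

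Put $e_t=\tilde\beta_t-\beta^*$ and $\hat e_t=\hat\beta_t-\beta^*$. On $E$, (2.1) and (2.2) give

$$\hat e_t-\hat e_{t-1}=\alpha_t\{-H\hat e_{t-1}+HJe_{t-1}+\xi_t+o(|e_{t-1}|)\}. \tag{4.2}$$

For the last-iterate version take $z_t=e_t$ and $\tilde\xi_t=\xi_t$.

For the averaged version, we first compare $\hat e_t$ with $e_t$. Fix $\nu\in(\gamma-\frac12,\frac\gamma2)$ and put $p_t=|\hat e_t-\zeta_t|$. By (2.4) and the definition of the average, there is a path-dependent $C$ with

$$p_t\le(1-c\alpha_t)p_{t-1}+C\alpha_t(|e_{t-1}|+t^{-\nu}),\qquad |e_t|\ge(1-t^{-1})|e_{t-1}|-t^{-1}(p_t+Ct^{-\nu}).$$

For large $t$, the sequence $s_t=p_t-(8C/c)|e_t|$ therefore satisfies $s_t\le(1-c\alpha_t/2)s_{t-1}+C'\alpha_tt^{-\nu}$. So $|\hat e_t|=O(|e_t|+t^{-\nu})$, and

$$t^{\gamma-1}|\hat e_t|=o(|e_t|+t^{-1/2}). \tag{4.3}$$

Now let $U_t=t^{-1}(\alpha_t^{-1}H^{-1}-I)$ and $z_t=e_t+U_t\hat e_t$. Substituting (4.2) into $e_t-e_{t-1}=(\hat e_t-e_{t-1})/t$ yields

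$$z_t-z_{t-1}=t^{-1}\{(J-I)e_{t-1}+H^{-1}\xi_t+o(|e_{t-1}|)\}+(U_t-U_{t-1})\hat e_{t-1}.$$

Here $U_t=O(t^{\gamma-1})$ and $U_t-U_{t-1}=O(t^{\gamma-2})$. By (4.3), the lemma holds with $\tilde\xi_t=H^{-1}\xi_t$. ∎

The next lemma follows the ideas of Pemantle (1990) and Brandière and Duflo (1996). We give a proof because $T$ need not be smooth near $\beta^*$.

**Lemma 4.** *Suppose that $G$ has an eigenvalue with positive real part and none on the imaginary axis. In the averaged version, suppose also that no eigenvalue has real part in $[-\frac12,0]$. Then $P(E)=0$.*

*Proof.* Suppose $P(E)>0$. By Egorov's theorem, the convergences in Lemma 3 are uniform on some $E'\subset E$ of positive probability.

*Step 1.* Let $\tilde\zeta_t=(1-h_t)\tilde\zeta_{t-1}+h_t\tilde\xi_t$ with $\tilde\zeta_0=0$, so that $\mathbb E|\tilde\zeta_t|^2\le Ch_t$. Then $x_t=z_t-\tilde\zeta_t$ satisfies

$$x_t=(I+h_tG)x_{t-1}+h_t\{(G+I)\tilde\zeta_{t-1}+\rho_t\}.$$

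Choose Euclidean norms adapted to $G$ on its unstable and stable subspaces. Let $u_t$ and $s_t$ be the expectations, restricted to $E'$, of the norms of the two components of $x_t$. They are bounded for large $t$. There are $0<c_u\le c_s$, with $c_s>1/2$ in the averaged version, such that for any $\eta>0$ and large $t$,

$$\begin{aligned}
u_t&\ge(1+c_uh_t)u_{t-1}-h_t\{\eta(u_{t-1}+s_{t-1})+g_t\},\\
s_t&\le(1-c_sh_t)s_{t-1}+h_t\{\eta(u_{t-1}+s_{t-1})+g_t\},
\end{aligned}\tag{4.4}$$

where $g_t=C\sqrt{h_t}$. For $\eta\le c_u/4$, the difference $\Delta_t=u_t-s_t$ obeys $\Delta_t\ge\Delta_{t-1}+h_t(c_u\Delta_{t-1}/2-2g_t)$. Since $g_t$ is nonincreasing, $\Delta_{t-1}>8g_t/c_u$ at one large time would force $\Delta_t\to\infty$. Thus, for large $t$,

$$u_{t-1}\le s_{t-1}+8g_t/c_u,\qquad s_t\le\{1-(c_s-2\eta)h_t\}s_{t-1}+3h_tg_t. \tag{4.5}$$

For small $\eta$, Chung's lemma gives

$$\mathbb E(|z_t|;E')=O(\sqrt{h_t}),\qquad\mathbb E(|\rho_t|;E')=o(\sqrt{h_t}). \tag{4.6}$$

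*Step 2.* Take a nonzero complex vector $l$ with $l^\top G=\lambda l^\top$ and $\operatorname{Re}\lambda>0$. Put

$$\Pi_{n,t}=\prod_{n<i\le t}(1+\lambda h_i),\qquad M_n=\sum_{t>n}h_t\Pi_{n,t}^{-1}l^\top\tilde\xi_t.$$

Since $|\Pi_{n,t}|\to\infty$, solving (4.1) shows that on $E'$

$$l^\top z_n+M_n=-\sum_{t>n}h_t\Pi_{n,t}^{-1}l^\top\rho_t.$$

Telescoping gives $\sum_{t>n}h_t|\Pi_{n,t}|^{-1}\le1/\operatorname{Re}\lambda$. By (4.6),

$$\mathbb E(|l^\top z_n+M_n|;E')=o(\sqrt{h_n}). \tag{4.7}$$

Let $v_n=\sum_{t>n}h_t^2|\Pi_{n,t}|^{-2}$. Its first $\lceil1/h_n\rceil$ terms show that $v_n\ge ch_n$. Given $\mathcal F_n$, the variable $M_n$ has mean zero, second moment at least $cv_n$, and fourth moment at most $Cv_n^2$. By the Paley–Zygmund inequality, the event $E_n=\{|l^\top z_n+M_n|^2\ge c'h_n\}$ has conditional probability at least $c'$, for some $c'>0$.

Since $P(E'\mid\mathcal F_n)\to1_{E'}$ in $L^1$, we get $\liminf P(E_n\cap E')\ge c'P(E')$. This contradicts (4.7). ∎

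The same expansion gives the limit law. It has the form found by Fabian (1968), and it reduces to the sandwich of Polyak and Juditsky (1992) when $J=0$.

**Proposition 1.** *In the averaged version, suppose that $P(E)>0$ and that all eigenvalues of $J$ have real part below $1/2$. Let $S$ be the covariance of $W\nabla\ell(\beta^*;O)$ under the ε-greedy policy of $\beta^*$. Conditionally on $E$,*

$$\sqrt t(\bar\beta_t-\beta^*)\xrightarrow{d}\mathcal N(0,V),\qquad V=\int_0^1u^{-J}H^{-1}SH^{-1}u^{-J^\top}du. \tag{4.8}$$

*Proof.* Step 1 applies with no unstable component. It gives (4.6) on subsets $E'$ of probability arbitrarily close to $P(E)$. The products $\Phi_{s,t}=\prod_{s<i\le t}(I+G/i)$ have norm at most $C(s/t)^{c_s}$, with $c_s>1/2$. Hence, on $E$,

$$\sqrt t(\bar\beta_t-\beta^*)=\sqrt t\sum_{s\le t}s^{-1}\Phi_{s,t}H^{-1}\xi_s+o_p(1).$$

Generate the actions from i.i.d. uniform variables. Let $\xi_s^*$ be the noise obtained when both the policy and the gradient use $\beta^*$. These vectors are i.i.d. with mean zero and covariance $S$.

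On $E$, the conditional second moment of $\xi_s-\xi_s^*$ tends to zero by (2.1). So does the predictable variation of the corresponding weighted sum, and Lenglart's inequality lets us replace $\xi_s$ by $\xi_s^*$. Lindeberg's theorem and $\Phi_{\lfloor ut\rfloor,t}\to u^{-G}$ give the limit (4.8) for the resulting sum. Any finite number of its terms is negligible, so the convergence is mixing and holds conditionally on $E$. ∎

## 5 Unstable weights

### 5.1 Rigidity

Write $B_a(x,x')=x^\top H_a^{-1}x'$. The cone generated by $\mathcal X$ is open. Call $\theta\ne0$ *cutting* if $\theta^\perp$ meets $\mathcal X$.

**Lemma 5.** *Let $K=2$. If $B_1$ and $B_2$ are proportional on $\theta^\perp$ for every cutting $\theta$, then the bodies are homothetic. If they are equal there for every cutting $\theta$, then the bodies are equal.*

*Proof.* We first extend the hypothesis to all $\theta\ne0$. Since $\mathcal X$ is connected, every other $\theta$ lies in $\pm Q$, where $Q=\{\theta:\theta^\top x\ge0\text{ on }\mathcal X\}$. This is a closed convex cone containing no line. The hypothesis extends to its boundary by continuity.

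If $Q$ has an interior, its boundary contains infinitely many rays. The matrices $H_1,H_2$ are constant on $Q\setminus\{0\}$. For each boundary ray, some quadratic form $H_1^{-1}-cH_2^{-1}$ vanishes on $\theta^\perp$ and so has rank at most $2<p$. Only finitely many $c$ allow this, so one such form vanishes on infinitely many hyperplanes and is zero. This covers $Q$, and the same argument covers $-Q$.

Now suppose $B_1=cB_2$ on $\theta^\perp$, with $c=c(\theta)>0$. For $x\perp\theta$ we have $H_1^{-1}x-cH_2^{-1}x\in\mathbb R\theta$, while (3.1) gives $N_aD_aH_a^{-1}x=x$. The subspace $H_2^{-1}\theta^\perp$ is a complement of $\mathbb R\theta$. It follows that

$$D_2=\lambda(\theta)D_1,\qquad\lambda=cN_1/N_2.$$

We finish with an argument of Schur type. The matrices $D_a$ and the function $\lambda=\operatorname{tr}D_2/\operatorname{tr}D_1$ are locally Lipschitz. The third derivatives of $N_1$ and $N_2$ exist almost everywhere and are symmetric, so

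$$(\partial_k\lambda)(D_1)_{ij}=(\partial_i\lambda)(D_1)_{kj}\quad\text{almost everywhere}.$$

If $\nabla\lambda\ne0$, all columns of $D_1$ are parallel to it. This is impossible because $D_1$ has rank $p-1\ge2$. So $\lambda$ is constant. The homogeneous function $N_2-\lambda N_1$ has zero Hessian and is therefore linear.

If $c\equiv1$, then also $N_1=\lambda N_2$. This gives $D_1=\lambda^2D_1$, so $\lambda=1$ and $N_1=N_2$. ∎

### 5.2 A mean field with one unstable fixed point

Assume from now on that the criterion of Theorem 1 fails, and label two uncorrected arms $1$ and $2$. Call $x\in\mathcal X$ an *$(a,a')$ tie* of $\beta_0$ if these two arms are exactly the maximizers of $x^\top\beta_0^{\,\cdot}$. Let $\iota_ax\in\mathbb R^{Kp}$ have $x$ in block $a$ and zeros elsewhere. In this subsection, $H$ and $B_a$ are evaluated at $\beta_0$.

We use two configurations, each with $\beta_0$ separated.

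- **Configuration I.** There are a $(1,2)$ tie $x_1$ and a $(2,j)$ tie $x_2$. Put $y_1(v)=x_1^\top(v^1-v^2)$, $y_2(v)=x_2^\top(v^2-v^j)$ and $y=(y_1,y_2)$. We require that $B_2(x_1,x_2)\ne0$, and that $y(H^{-1}\iota_1x_1)$ and $y(H^{-1}\iota_2x_1)$ are linearly independent.
- **Configuration II.** There is a $(1,2)$ tie $x_1$ with $B_1(x_1,x_1)\ne B_2(x_1,x_1)$. Define $y_1$ as above.

The conditions are unchanged by positive scaling of the points. We may therefore look for them in the open cone generated by $\mathcal X$.

*For $K\ge3$, Configuration I exists with $j=3$.* Take $x_0\in\mathcal X$ and linearly independent $\theta,\theta'\perp x_0$. Let the first three blocks of $\beta_0$ be $\theta,\theta',-\theta$. Let the others be distinct, with $x_0^\top\beta_0^a<0$.

Near $x_0$, points with $\theta^\top x=\theta'^\top x>0$ give $(1,2)$ ties, and points with $-\theta^\top x=\theta'^\top x>0$ give $(2,3)$ ties. These are relatively open pieces of two hyperplanes. Since $2(p-1)>p$, the hyperplanes are not $B_2$-orthogonal, so we can arrange $B_2(x_1,x_2)\ne0$. The determinant in the independence condition is then $B_1(x_1,x_1)B_2(x_1,x_2)\neq0$.

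*For $K=2$ and the averaged version, Configuration I exists with $j=1$.* Lemma 5 gives a cutting $\theta$ for which the forms are not proportional. Take $\beta_0=(\theta,0)$. The determinant is

$$B_1(x_1,x_1)B_2(x_1,x_2)-B_2(x_1,x_1)B_1(x_1,x_2).$$

If it vanished on all of $\theta^\perp\times\theta^\perp$, every vector would be a generalized eigenvector of the two forms, and they would be proportional. So its product with $B_2(x_1,x_2)$ is a nonzero polynomial, and generic ties will do.

*For $K=2$ and the last-iterate version, Configuration II exists*, by the second part of Lemma 5.

In each case the tie equations are independent linear constraints on $\beta_0$, and the other conditions are open. By A4, we may move the points and $\beta_0$ slightly so that $k_a^+(x_i)\ne k_a^-(x_i)$ for $a=1,2$ at each point $x_i$ used.

We now define a model mean field,

$$R(v)=\kappa u_1\varphi_1(y_1(v))+u_2\varphi_2(y_2(v)),\qquad T^0=H^{-1}R,\qquad J_0=DT^0(0). \tag{5.1}$$

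Here $\varphi_i\in C_c^\infty(\mathbb R)$, $\varphi_i(0)=0$, $\varphi_i'(0)=1$ and $|\varphi_1|\le1$.

In Configuration I, set $u_2=-\iota_2x_2/B_2(x_2,x_2)$. Then $y(H^{-1}u_2)=(\varrho,-1)$ with $\varrho\ne0$. Choose $u_1$ in the span of $\iota_1x_1$ and $\iota_2x_1$ so that $y(H^{-1}u_1)=(1,-2/\varrho)$. Require $s\varphi_2(s)\ge0$ for all $s$, and $\varphi_2(s)=s$ for $|s|\le2|\kappa/\varrho|$. A fixed point of $T^0$ satisfies

$$y_1=\kappa\varphi_1(y_1)+\varrho\varphi_2(y_2),\qquad y_2+\varphi_2(y_2)=-(2\kappa/\varrho)\varphi_1(y_1).$$

The second equation forces $\varphi_2(y_2)=y_2=-\kappa\varphi_1(y_1)/\varrho$. The first then gives $y_1=0$. Hence $y_2=0$, and $0$ is the only fixed point. Apart from $-1$, the eigenvalues of $J_0-I$ are those of

$$\begin{pmatrix}\kappa-1&\varrho\\-2\kappa/\varrho&-2\end{pmatrix}, \tag{5.2}$$

which has trace $\kappa-3$ and determinant $2$.

In Configuration II, drop the second term of $R$ and set $u_1=\iota_1x_1/B_1(x_1,x_1)+\iota_2x_1/B_2(x_1,x_1)$. Then $y_1(H^{-1}u_1)=0$. Again $0$ is the only fixed point, and $J_0$ is nilpotent. So $I-J_0$ is invertible in both configurations.

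*Choice of $\kappa$ in the averaged version.* Use Configuration I with $\kappa=4$. The eigenvalues of $J_0-I$ are $-1$ and $(1\pm i\sqrt7)/2$.

*Choice of $\kappa$ in the last-iterate version.* Use Configuration II if it is available; it has $y_1(u_1)\ne0$. Otherwise use Configuration I, in which then $B_1(x_1,x_1)=B_2(x_1,x_1)$ and $y_1(u_1)=|x_1|^2/B_1(x_1,x_1)\ne0$. Viewing $y_i$ as row vectors,

$$H(J_0-I)=G_0+\kappa u_1y_1,\qquad G_0=-H+u_2y_2,$$

with $G_0=-H$ in Configuration II. The matrix $G_0$ is block triangular with negative definite diagonal blocks. So $i\omega$ is an eigenvalue of $H(J_0-I)$ only if $\kappa\,y_1((i\omega-G_0)^{-1}u_1)=1$.

The imaginary part of $y_1((i\omega-G_0)^{-1}u_1)$ is a rational function of $\omega$, asymptotic to $-y_1(u_1)/\omega$. It has finitely many zeros, so only finitely many $\kappa$ give an eigenvalue on the imaginary axis. Choose any other $\kappa$ for which the trace $\operatorname{tr}G_0+\kappa y_1(u_1)$ is positive.

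In both versions, $P(\beta_0)(J_0-I)$ now satisfies the spectral hypotheses of Lemma 4.

### 5.3 Proof of Theorem 2

**Realizing the mean field.** The map $R$ is a sum of at most three terms $\iota_ix_0\,\varphi(x_0^\top(v^a-v^{a'}))$. In each, $x_0$ is an $(a,a')$ tie, $i\in\{a,a'\}$ is uncorrected, and $\varphi\in C_c^\infty$. We construct a residual for one term and then add the residuals.

Let $\theta=\beta_0^a-\beta_0^{a'}$. Regard $q$ as the density of $X$ on the affine hull of $\mathcal X$. Write the points of this hull as $x=x'+sn$, with $\theta^\top x'=0$ and $\theta^\top n=1$, and normalize $dx'$ so that $dx=dx'\,ds$. Let $\chi(x')$ be a smooth probability density supported near $x_0$. Give arm $i$ the residual

$$m(x)=\pm\frac{\chi(x')\,\varphi'(-s/\delta)}{q(x)\{k_i^+(x)-k_i^-(x)\}},$$

with the plus sign if $i=a$. For fixed $\chi$ and small $\delta$, this function is continuous, bounded uniformly in $\delta$, and supported on a set of probability $O(\delta)$. Moreover $\mathbb E|Xm(X)|\le C\delta$, with $C$ independent of $\chi$.

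Let $\beta=\beta_0+\delta v$ with $v$ in a bounded set, and put $\Delta=v^a-v^{a'}$. On the support of $m$, only $a$ and $a'$ compete. Apart from ties, arm $a$ wins exactly when $-s/\delta<\tilde y$, where $\tilde y=\Delta^\top x'/(1+\delta\Delta^\top n)$. For $i=a$ this gives

$$\frac{\mathbb E[k_i(X;\beta)Xm(X)]}{\delta}=\frac{\mathbb E[k_i^-(X)Xm(X)]}{\delta}+\int\chi(x')\int_{-\infty}^{\tilde y}(x'-\delta un)\varphi'(u)\,du\,dx'.$$

For $i=a'$, the inner integral is replaced by $-\int_{\tilde y}^\infty$.

The first term does not depend on $v$. It tends to zero with $\delta$, because $\int\varphi'=0$ and $k_i^-/(k_i^+-k_i^-)$ is continuous near $x_0$. In both cases the inner integral equals $x'\varphi(\tilde y)+O(\delta)$, in the $C^1$ norm in $v$. By first concentrating $\chi$ and then taking $\delta$ small, we approximate the desired term in $C^1$ as closely as we wish.

Let $m_a$ be the total residual of arm $a$, and take $\beta^\circ=\beta_0+\delta\tau$ with $|\tau|\le\eta\le1$. Put

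$$T^\delta(v)=\delta^{-1}\{T(\beta_0+\delta v)-\beta_0\},\qquad v_t=\delta^{-1}(\tilde\beta_t-\beta_0).$$

The bound on $\mathbb E|Xm|$ shows that $T^\delta$ is globally bounded, uniformly in $\chi$, $\delta$ and $\tau$. By Lemma 1(a), there is a fixed closed ball $\mathbb B$ around $0$ that contains the range of $T^\delta$ and almost surely contains $v_t$ eventually. For small $\delta$, all points of $\beta_0+\delta\mathbb B$ are separated. Thus $\liminf\operatorname{sep}(\tilde\beta_t)>0$.

By the construction above and (2.1), we can fix the densities $\chi$ so that, for all small $\delta$,

$$T^\delta-T^0\text{ has supremum norm and Lipschitz constant at most }C\eta\text{ on }\mathbb B. \tag{5.3}$$

Here $C$ does not depend on $\eta$, which we now take small.

**No convergence.** Brouwer's theorem gives a fixed point $v^*$ of $T^\delta$. Since $|v-T^0(v)|\ge c|v|$ on $\mathbb B$, every fixed point has norm $O(\eta)$. In that region, $v-T^\delta(v)$ is a small Lipschitz perturbation of the invertible map $I-J_0$. So $v^*$ is unique.

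The Lipschitz map $v\mapsto v-(T^\delta(v)-\tau)$ does not depend on $\tau$ and sends $v^*$ to $\tau$. It is differentiable almost everywhere, and it maps null sets to null sets. Hence, for almost every $\tau$, the map $T$ is differentiable at $\beta^*=\beta_0+\delta v^*$, with $J=J_0+O(\eta)$.

The spectral hypotheses of Lemma 4 are open conditions, so $P(\tilde\beta_t\to\beta^*)=0$. There is no other possible limit. If the greedy rules converged in $P_X$-measure, then $T(\tilde\beta_t)$ would converge, and so would $\tilde\beta_t$. Thus the rules do not converge either.

**Persistent motion.** Consider the averaged version. By Lemma 1(b) and (5.3), for large $t$,

$$y(v_t)=y(v_{t-1})+t^{-1}\{\Gamma(y(v_{t-1}))+O(\eta)\},$$

where $\Gamma(y(v))=y(T^0(v)-v)$ is a planar vector field with linearization (5.2). The origin is a repelling focus. Thus $\langle y,\Gamma(y)\rangle\ge c|y|^2$ for $|y|\le r_0$ in a suitable Euclidean norm, with $r_0$ independent of $\eta$.

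At late times, $|y(v_t)|$ therefore increases by at least $c\eta/t$ whenever it lies in $[C\eta,r_0]$. So either $\liminf|y(v_t)|\ge r_0$ or $\limsup|y(v_t)|\le C\eta$.

In the second case, Lemma 1(a) gives $\limsup|v_t|=O(\eta)$. By (5.3), the norms of the unstable and stable components of $v_t-v^*$, taken with respect to $J_0-I$, then satisfy (4.4) pathwise, with a coefficient $O(\eta)$ and some $g_t\downarrow0$. Now (4.5) gives $v_t\to v^*$, which has probability zero.

Hence $v_t$ eventually stays a fixed distance from $v^*$. By compactness, $|T(\bar\beta_t)-\bar\beta_t|\ge c_1>0$ for all large $t$.

Suppose that (1.3) fails at a large $t$, with $\Lambda$ an integer. By Cauchy–Schwarz, $T(\bar\beta_s)$ varies by $O(\sqrt c)$ over $[t,\Lambda t]$. Averaging and Lemma 1(b) give

$$|T(\bar\beta_{\Lambda t})-\bar\beta_{\Lambda t}|\le C(\sqrt c+\Lambda^{-1})+o(1).$$

This is below $c_1$ for small $c$ and large $\Lambda$, a contradiction. ∎

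The shifts in Theorem 2 form a set of positive measure. The necessity part of Theorem 1 follows.

### Example 1: Intercept or three arms

We prove Corollary 1. The $k_a^\pm$ are now constants. Let $\Sigma=\mathbb E XX^\top$.

Suppose that $K=2$ and $X$ has an intercept. At $\theta=(1,0,\dots,0)^\top$ we have $(H_1,H_2)=(k_1^+\Sigma,k_2^-\Sigma)$. At $-\theta$ we have $(H_1,H_2)=(k_1^-\Sigma,k_2^+\Sigma)$. By (3.1), homothety requires

$$\frac{k_1^+}{k_1^-}\cdot\frac{k_2^+}{k_2^-}=1.$$

With a common weight function this means $k^+=k^-$, and condition (i) means the same. For $K\ge3$, only condition (i) is available. This proves (a). It also shows that every stable choice has an arm $a$ with $k_a^-\ge k_a^+$.

In a correct model with parameter $\beta_0$, we have $T\equiv\beta_0$. Hence $\bar\beta_t\to\beta_0$ almost surely, and (4.8) holds with $J=0$. Let $\sigma^2$ be the noise variance. For the arm just found,

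$$H_a\preceq k_a^-\Sigma,\qquad S_a\succeq\sigma^2(k_a^-)^2\,\frac K\varepsilon\,\mathbb E[XX^\top;d_{\beta_0}(X)\ne a].$$

Therefore

$$\lambda_{\min}(V_a)\ge\frac{\sigma^2K}{\varepsilon}\cdot\frac{\lambda_{\min}\big(\mathbb E[XX^\top;d_{\beta_0}(X)\ne a]\big)}{\lambda_{\max}(\Sigma)^2}.$$

For $w\equiv1$, on the other hand, $V_a=\sigma^2H_a^{-1}\preceq\sigma^2K\,\big(\mathbb E[XX^\top;d_{\beta_0}(X)=a]\big)^{-1}$. This proves (b).

### Example 2: Two arms without an intercept

Let $K=2$ and $w\equiv1$. Then $N_2(\theta)=N_1(-\theta)$ and

$$2N_1(\theta)^2=\theta^\top\Sigma\theta+(1-\varepsilon)\,\mathbb E\big[\theta^\top X\,|\theta^\top X|\big].$$

If $X$ and $-X$ have the same law, the bodies are equal. By (3.3), for almost every shift the fitted contrast converges almost surely in both versions, however large the model error is. Its limit need not be the least-squares contrast of the random policy.

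The two versions can also differ. Multiply the standard normal density on $\mathbb R^p\setminus\{0\}$ by $1+su_1+s'(u_1^2-1/p)$, where $u=x/|x|$. Rotational symmetry gives

$$2N_1(\theta)^2=c_0|\theta|^2+c_1\theta_1^2+c_2s|\theta|\theta_1.$$

Here $c_1=2s'/(p+2)$, $c_0=1-c_1/p$, and $c_2>0$ depends only on $p$ and $\varepsilon$. Take $s'>0$ small and $s=2\sqrt{c_0c_1}/c_2$. The density is then positive, and $\sqrt2N_1(\theta)=\sqrt{c_0}\,|\theta|+\sqrt{c_1}\,\theta_1$.

The bodies are two balls of equal radius with different centres. For this design, unweighted SGD is stable when the policy uses the average, and unstable when it uses the last iterate.

### 5.4 Definition of $L(\beta)$

Chen's note ends with two candidates for the population loss. The first uses a fixed policy. The second is the long-run average under the policy actually played, and the note does not settle whether that limit exists. With weights, the average is

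$$L_t(\beta)=\frac1t\sum_{s=1}^t\mathbb E[W_s\ell(\beta;O_s)\mid\mathcal F_{s-1}],$$

and the second candidate is $\lim_tL_t$ with $w\equiv1$.

**Corollary 2.** *Assume A1–A4 and consider the averaged version. Almost surely on $\{\liminf\operatorname{sep}(\bar\beta_t)>0\}$, the limit $L(\beta)=\lim_tL_t(\beta)$ exists for all $\beta$ if and only if $\bar\beta_t$ converges. In that case $\lim\bar\beta_t$ is the unique minimizer of $L$.*

*Proof.* If $\bar\beta_t\to\beta^*$, dominated convergence shows that $L$ exists and equals $\frac12\beta^\top H(\beta^*)\beta-b(\beta^*)^\top\beta$ plus a constant. Its minimizer is $T(\beta^*)=\beta^*$.

Conversely, if $L$ exists, then the Cesàro means of $(H_t,b_t)$ converge. By (2.1), the increments of $(H_t,b_t)$ are $O(1/t)$. Hardy's Tauberian theorem states that a sequence with these two properties converges. So $T(\bar\beta_t)$ converges, and Lemma 1(a) applies. ∎

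For unweighted SGD, the long-run definition is therefore valid for every reward law, up to a null set of shifts and on the separation event, exactly when $K=2$ and $N_1(\theta)-N_1(-\theta)$ is linear. In every other case, Theorem 2 gives environments in which $L$ fails to exist with probability one.
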